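# Multi-thresholding Good Arm Identification at the Entropy of the Failure Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-thresholding good arm identification, each of $K$ arms returns $M$ arbitrarily dependent $\sigma$-subgaussian rewards. With confidence $1-\delta$, the player must find an arm that meets $M$ thresholds up to $\epsilon$, or report that no arm meets them. Existing finite-sample bounds charge every arm for a union bound over all objectives. We determine what should replace this charge.

The *failure pattern* of an instance lists a worst objective of each arm. For every set $F$ of patterns, the minimax expected number of pulls when no $\epsilon$-good arm exists is
$$\Big(1+O\big(\ln^{-1/2}(1/\delta)\big)\Big)\,\frac{2\sigma^2}{\epsilon^2}\Big(K\ln\frac1\delta+\ln|F|\Big),$$
uniformly in $K$, $M$, $F$ and $\epsilon\le\sigma$. When a good arm exists, it is $\Theta\big(\sigma^2\epsilon^{-2}(K+\ln|F|+\ln(M/\delta))\big)$.

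We also give a polynomial-time algorithm that knows neither the pattern nor the gaps. When no $\epsilon$-good arm exists, its gap-dependent bound is optimal, including the leading constant, up to iterated logarithms. The lower bounds rest on a Sauer–Shelah type lemma in which symbols may be merged.

## 1 Introduction

Thresholding bandits [2] and good arm identification [3] compare arms with a fixed standard. Jiang, Hashima, Hatano and Takimoto [1] introduced the multi-thresholding version (MTGAI), in which an arm must meet $M$ standards at once.

Let $g_i$ be the largest shortfall of arm $i$. When no $\epsilon$-good arm exists, their upper bound has the form
$$\sum_i \frac{4\sigma^2\ln(KM/\delta)}{(g_i-\epsilon-\epsilon_0)^2}+\frac{KM\sigma^2}{\epsilon_0^2},$$
where $\epsilon_0$ is a slack parameter and gap-dependent logarithms are omitted. Their lower bound grows with neither $K$ nor $M$. They ask for better bounds when no good arm exists or $\epsilon>0$, and for a treatment of high-dimensional feedback.

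These questions turn on the price of having many objectives. The usual limit $\delta\to0$ with $K$ and $M$ fixed [4, 5] hides this price. A union bound sets it at $\ln M$ per arm, as if the reason for each failure had to be discovered separately. That can be very wasteful.

**Example 1 (Release testing).** Candidate models are scored on thousands of noisy checks. A handful of checks account for almost all failures, but nobody knows which. Rejecting the first candidates should make the others cheaper to reject.

**Example 2 (Dose screening).** Ordered doses are compared with limits on many endpoints. The most violated endpoint changes only a few times as the dose increases. The player wants to exploit this belief and still be correct if it is false.

We show that the price is the length of a joint description of why the arms fail. Our contributions are as follows.

1. For **every** set $F$ of failure patterns, we find the minimax sample complexity when no $\epsilon$-good arm exists, with its exact leading constant. When a good arm exists, we find it up to universal constants (Corollary 1 and Theorem 4). The algorithms remain correct when the pattern lies outside $F$.
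2. We give a polynomial-time algorithm for unknown patterns and unequal gaps. It pays $\ln M$ once per distinct reason for failure. Each further arm with that reason pays only the logarithm of the reason's inverse frequency (Theorem 2).
3. Up to iterated logarithms, this bound cannot be improved by a player who is told the reasons, and lower bounds on the gaps, up to a renaming of arms and objectives (Theorem 5).
4. We prove that the symbols of any $F\subseteq[M]^K$ can be merged so that the entropies of each coordinate given all the others sum to nearly $\ln|F|$ (Lemma 1). This makes the confidence cost and the description cost add up in the lower bound.

### 1.1 Other Related Work

**One threshold.** For $M=1$, the limit $\delta\to0$ is settled in [4, 5], and Li and Cheung [6] give finite-confidence bounds that match up to logarithms. The gap entropy of best arm identification [7] measures uncertainty about the scales of the gaps. Our entropy concerns which objective fails, and is present even when all gaps are equal.

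**Many objectives.** Katz-Samuels and Scott [8] study identification of arms whose mean vectors lie in a polyhedron. Recent finite-sample bounds for dependent objectives, such as Theorems 1 and 2 of [9], still pay $\ln(KM/\delta)$ per arm.

**Techniques.** Our tests are mixture supermartingales [10], averaged across dependent coordinates as in [11]. Sharing information between tests is the theme of compound e-values [12]. Trying earlier refutations first is the killer heuristic of game search [13]. Our weight updates are forms of Prod and Soft-Bayes [14, 15], which are related to sleeping experts [16].

The one-arm lower bound splits the cost into a search term and a confirmation term, as in Burnashev's work [17]. The merging lemma combines an induction of the order-shattering type [18], random binning [19], and the area theorem for erasures [20]. For Sauer–Shelah lemmas over large alphabets without merging, see [21].

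## 2 Preliminaries

A real random variable $X$ is $\sigma$-subgaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We rescale so that $\sigma=1$.

**Proposition 1** (see [22]). Let $S_n$ be a sum of $n$ i.i.d. 1-subgaussian variables with mean $v$. Then $\exp(\lambda(S_n-nv)-n\lambda^2/2)$ is a supermartingale, and $\mathbb P(\pm(S_n-nv)\ge nt)\le e^{-nt^2/2}$ for $t\geq 0$. A nonnegative supermartingale starting at a value at most 1 ever reaches $\theta$ with probability at most $1/\theta$.

We follow the protocol of [1], with rewards in $\mathbb R^M$. Each pull of arm $i$ returns an independent vector $\mathbf z\sim\mathcal D_i$. Its coordinates are 1-subgaussian and may depend on each other arbitrarily. Given thresholds $\boldsymbol\xi$, we call $\boldsymbol\xi-\mathbf z$ the *shortfall*. Its mean is $(v_i^{(m)})_{m\in[M]}$, and $g_i=\max_m v_i^{(m)}$. Arm $i$ is *good* if $g_i\le0$ and *$\epsilon$-good* if $g_i\le\epsilon$.

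An algorithm is *$(\delta,\epsilon)$-successful* if, on every instance, with probability at least $1-\delta$:

- it outputs an $\epsilon$-good arm if a good arm exists;
- it outputs $\bot$ if no $\epsilon$-good arm exists.

Its number of pulls is $T_{\rm stop}$. Throughout, $M\ge2$, $0<\epsilon\le1$, $0<\delta\le1/200$ and $L=\ln(1/\delta)$. We write $\ln_+x=\ln\max\{x,1\}$. The letter $C$ denotes positive universal constants.

**Definition 1 (Failure pattern).** A vector $f\in[M]^K$ is a *failure pattern* of an instance if $v_i^{(f_i)}=g_i$ for all $i$. For nonempty $F\subseteq[M]^K$, let
$$T_\bot(F)=\inf_{\text{successful algorithms}}\ \sup_{\text{instances}}\ \mathbb E[T_{\rm stop}],$$
where the supremum is over instances with no $\epsilon$-good arm and with a failure pattern in $F$. Define $T_{\rm good}(F)$ in the same way, using instances with a good arm and a failure pattern in $F$.

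The next definition handles unequal gaps.

**Definition 2 (Certificate).** A *certificate* $(f,\Delta)$ of an instance assigns to each arm an objective $f_i$ and a number $\Delta_i\in[\epsilon,1]$ such that $v_i^{(f_i)}\ge\Delta_i$.

Rank the arms by increasing $\Delta_i$, breaking ties arbitrarily. Let $r_i$ be the rank of arm $i$, and let $\rho_i=|\{j:r_j\le r_i,\ f_j=f_i\}|$. Put
$$c_i=\frac2{\Delta_i^2},\qquad \ell_i=\begin{cases}\ln M&\text{if }\rho_i=1,\\ \ln(r_i/\rho_i)&\text{if }\rho_i\ge2,\end{cases}\qquad \Psi(f,\Delta)=\sum_i c_i(L+\ell_i).$$
A certificate on a subset of the arms is defined in the same way, with ranks taken within the subset.

The remaining notation is listed below, where $Q$ is a distribution on $[M]^K$.

| Symbol | Meaning |
|---|---|
| $\kappa_i$ | $\ln(2+\ln(\Delta_i/\epsilon))$ |
| $Q(f_A)$ | $Q$-probability of agreeing with $f$ on $A\subseteq[K]$ |
| $\ell_i^Q$ | $-\ln Q(f_i\mid f_j:r_j<r_i)$ |
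| $n_m$ | number of $i\in A$ with $f_i=m$, for the set $A$ under discussion |
| $\Phi(A)$ | $\sum_{m:n_m\ge1}\big[\ln M+(n_m-1)\ln(\lvert A\rvert/n_m)\big]$ |
| $H$, $\mathrm{kl}$ | Shannon entropy and binary relative entropy, in nats |

## 3 Multi-thresholding with Learned Weights

We reject an arm when a weighted average of its evidence over the objectives becomes large. The weights come from a *learner*.

For each new arm $i$, a learner proposes $q\in\mathbb R_+^M$ with $\|q\|_1\le1$. It may then be updated with a vector $x_i\in\mathbb R_+^M$ satisfying $\langle q,x_i\rangle\le1$. If it is not updated, its state is unchanged and we set $x_i=0$. We use two learners, both with a parameter $\gamma\in(0,1/4]$.

**Prior learner.** Start with $w(f)=Q(f)$ for $f\in[M]^K$. For arm $i$, propose the $i$-th marginal of $w/\|w\|_1$. To update, multiply each $w(f)$ by $1+\gamma x_i(f_i)$.

**Frequency learner.** For each $h\in\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$, start with $w_h=(1,\dots,1)\in\mathbb R^M$ and put $\eta_h=\gamma(\ln M)/h$. After $t-1$ updates, the proposal and the next update are
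$$q=\sum_{h\ge t}\frac t{2h}\,\frac{w_h}{\|w_h\|_1},\qquad w_h(m)\leftarrow w_h(m)\Big(1+\eta_h\frac t{2h}x_i(m)\Big)\quad(h\ge t).$$

**Proposition 2.** Let $U$ be the set of arms on which a learner is updated. For every $f\in[M]^K$ and $A\subseteq[K]$,
$$\sum_{i\in A}\ln_+x_i(f_i)\le\Gamma(A)+\frac{C|A|}\gamma+C\gamma|U|.$$
Here $\Gamma(A)=-\ln Q(f_A)$ for the prior learner, and $\Gamma(A)=(1+\gamma)\Phi(A)$ for the frequency learner.

The proof is in Appendix A.2. The bound holds for all $f$ at once, so the player never has to decide why an arm failed.

With unequal gaps, many easy arms could distort the weights needed for a few hard ones. We therefore run one learner per level of difficulty. Define:

- mixing weights $a_j=1/(j(j+1))$;
- rates $\lambda_j=\epsilon(1+\gamma)^{j-1}$, for all $j\ge1$ with $\lambda_j\le1$;
- levels $u_k=2^{1-k}/\epsilon^2$, from $k=1$ up to the first $k$ with $u_k\le1$.

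Let $S_{i,n}$ be the sum of the first $n$ shortfall vectors of arm $i$, and put
$$G_{i,n}(m)=\sum_ja_j\exp\big(\lambda_jS_{i,n}^{(m)}-n\lambda_j^2/2\big).$$

> **Algorithm 1: Sweep$(\theta,\epsilon,\gamma)$**, with $\theta>1$.
> Start a fresh learner for each level $k$. For each arm $i$ in turn:
> 1. Obtain the proposals $q_{i,k}$.
> 2. Pull arm $i$ until $W_{i,n}:=\sum_ka_k\langle q_{i,k},G_{i,n}\rangle\ge\theta$, in which case it is *rejected*, or until the calling algorithm ends the visit. Let $N_i\ge1$ be the number of pulls.
> 3. Update each learner $k$ such that $u_k<N_i$, using $x_{i,k}=a_kG_{i,N_i-1}/\theta$.

The updates are allowed because $W_{i,N_i-1}<\theta$. The caller may skip arms or stop after any visit. Unvisited arms have $N_i=0$.

Let $n_*=\lceil72\epsilon^{-2}\ln(2K^2M/\delta)\rceil$. The *acceptance test* takes $n_*$ samples of an arm and accepts if every average shortfall is at most $\epsilon/2$. Let $\gamma_0$ be the universal constant fixed in Appendix A.4.

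> **Algorithm 2: MultiTLearn.**
> Run Sweep$(2/\delta,\ \epsilon,\ \min\{\gamma_0,L^{-1/2}\})$, ending each visit after at most $n_*$ pulls. If an arm is not rejected and the test accepts its $n_*$ samples, output it. If no arm is output, output $\bot$.

When a good arm exists, rejecting each bad arm with confidence $1-\delta$ is unnecessary. The following variant avoids that cost.

> **Algorithm 3: MultiTSearch.**
> Repeat Sweep$(2,\ \epsilon/3,\ \gamma_0)$ with fresh samples, skipping removed arms. After each pull of a sweep, with probability $1/n_*$, end the visit and test the current arm on $n_*$ fresh samples. Output the arm if it is accepted, and remove it otherwise. Rejected arms return in the next sweep. If all arms are removed, output $\bot$.

With the frequency learner, each pull takes $O(M(\sqrt L+\ln K)\ln(2/\epsilon))$ arithmetic operations. The prior learner stores the support of $Q$ and need not be efficient.

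### 3.1 Upper Bounds on the Expected Stopping Time

**Theorem 1.** Algorithms 2 and 3 are $(\delta,\epsilon)$-successful with either learner.

The proof is in Appendix A.3.

**Theorem 2.** For every certificate $(f,\Delta)$ of the instance, Algorithm 2 with the frequency learner satisfies
$$\mathbb E[T_{\rm stop}]\le\Big(1+\frac C{\sqrt L}\Big)\Psi(f,\Delta)+C\sum_ic_i\kappa_i .$$
With the prior learner, the same bound holds with $\ell_i^Q$ in place of $\ell_i$.

**Proof sketch.** The logarithm of the evidence on objective $f_i$ grows by about $1/c_i$ per pull. Proposition 2 therefore bounds $\sum_{i\in A}N_i/c_i$ for any set $A$. We apply it to $A=\{i:c_i>u\}$, using the learner whose level is near $u$, and integrate over $u$. Appendix A.4 has the full proof.

**Theorem 3.** Suppose a good arm exists, and let $f$ be a failure pattern. On $A=\{i:g_i>\epsilon/3\}$, take the certificate with $\Delta_i=\min\{g_i,1\}$, using $\epsilon/3$ in place of $\epsilon$ in its definition and in $\kappa_i$. Algorithm 3 with the frequency learner satisfies
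$$\mathbb E[T_{\rm stop}]\le C\sum_{i\in A}c_i(\ell_i+\kappa_i)+\frac C{\epsilon^2}\ln\frac{KM}\delta .$$
With the prior learner, the same bound holds with $\ell_i^Q$ in place of $\ell_i$.

**Corollary 1.** For every nonempty $F\subseteq[M]^K$,
$$T_\bot(F)\le\Big(1+\frac C{\sqrt L}\Big)\frac2{\epsilon^2}\big(KL+\ln|F|\big),\qquad T_{\rm good}(F)\le\frac C{\epsilon^2}\Big(K+\ln|F|+\ln\frac M\delta\Big).$$
If $F$ is closed under renaming arms and objectives, the frequency learner attains these bounds without knowing $F$.

Both are proved in Appendix A.5.

## 4 Lower Bound

**Theorem 4.** For every nonempty $F\subseteq[M]^K$,
$$T_\bot(F)\ge\max\Big\{1-\frac C{\sqrt L},\ \frac1{40}\Big\}\frac2{\epsilon^2}\big(KL+\ln|F|\big),$$
$$T_{\rm good}(F)\ge\frac1{C\epsilon^2}\Big(K+\ln|F|+\ln\frac M\delta\Big).$$

A change of measure on arm $i$ charges it about $L$ plus the entropy of its failure *given the failures of all other arms*. These conditional entropies can all vanish even when $F$ is huge. A single parity constraint on $f$ is enough.

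We overcome this by making groups of objectives identical, so that an arm reveals only the group in which it fails. Write $b_{-i}$ for the vector $b$ without its $i$-th coordinate.

**Lemma 1 (Merging).** Let $F\subseteq[M]^K$ be nonempty and let $0<\gamma<1$. There are integers $d_i\le M$ with $\prod_id_i\le|F|$, maps $\varphi_i:[M]\to[d_i]$, and a random $f\in F$ such that the variables $b_i=\varphi_i(f_i)$ satisfy
$$\sum_{i=1}^KH(b_i\mid b_{-i})\ge(1-2\gamma)\ln|F|-\frac{2K}\gamma .$$

Appendices A.6 and A.7 prove Lemma 1 and Theorem 4. The next theorem, proved in Appendix A.8, treats unequal gaps.

**Theorem 5.** Fix $f\in[M]^K$ and $\Delta\in[\epsilon,1]^K$. For every $(\delta,\epsilon)$-successful algorithm, there is an instance that has certificate $(f,\Delta)$ after a renaming of arms and objectives, and on which
$$\mathbb E[T_{\rm stop}]\ge\Big(1-\frac C{\sqrt L}\Big)\Psi(f,\Delta)-\ln\ln(3K)\sum_ic_i .$$

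**Tightness of the bounds.** Corollary 1 and Theorem 4 match for all $K$, $M$, $F$ and $\epsilon$. Theorems 2 and 5 match up to a factor $1+o(1)$ whenever $L/(1+\ln\ln(3K/\epsilon))\to\infty$. Neither statement restricts $M$, so the description cost may far exceed the confidence cost.

Theorem 5 concerns the worst instance with a given certificate. Individual instances can be easier. The hard instances are Gaussian and generally use dependent objectives, as the model permits. For product sets $F=\prod_iF_i$, Lemma 5 with identity maps gives the same leading constant for $T_\bot(F)$ with independent objectives.

## 5 Examples

The table evaluates $T_\bot(F)$ for three classes, up to a factor $1+O(L^{-1/2})$.

| Failure patterns | $\ln\lvert F\rvert$, up to $O(K)$ | $\epsilon^2T_\bot(F)/2$ |
|---|---|---|
| Unrestricted | $K\ln M$ | $K\ln(M/\delta)$ |
| At most $s\le\min\{K,M\}$ distinct objectives | $K\ln s+s\ln(M/s)$ | $K\ln(s/\delta)+s\ln(M/s)$ |
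| At most $s<K$ changes along the arm order | $(s+1)\ln M$ | $K\ln(1/\delta)+(s+1)\ln M$ |

The first row is the minimax complexity of the problem in [1] when no $\epsilon$-good arm exists. The other rows model Examples 1 and 2. For fixed $s$ and $\delta$, the union-bound cost $K\ln M$ falls to order $K+\ln M$. The frequency learner attains the second row without knowing $s$.

For unequal gaps, suppose all arms fail on one unknown objective. Then $\Psi=L\sum_ic_i+(\max_ic_i)\ln M$, so the dimension is paid for once.

Learning has only a lower-order cost when nothing is shared. Lemma 2 shows that every certificate satisfies $\Psi\le\sum_ic_i(\ln(M/\delta)+3)$. Unlike the bound in [1], this has no $\ln K$ factor and no additive $KM$ term, and it stays finite as $g_i\downarrow\epsilon$.

## 6 Conclusion

Rejecting all arms costs $2\sigma^2/\epsilon^2$ pulls per nat. It takes $\ln(1/\delta)$ nats of confidence per arm and $\ln|F|$ nats to describe the failures jointly. Shared failures can be learned efficiently during the run, even when the gaps are unknown and unequal.

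The leading constant when a good arm exists remains open. So do the exact iterated logarithms for unequal gaps, and the complexity of a general $F$ when the objectives are known to be independent.

## Appendix A: Proofs

### A.1 A Counting Lemma

We repeatedly use the identity
$$\sum_ic_iy_i=\int_0^\infty\sum_{i:c_i>u}y_i\,du. \tag{1}$$
Each set $\{i:c_i>u\}$ is an initial segment of the ranking in Definition 2.

**Lemma 2.** Let $A$ be an initial segment of the ranking, with $|A|=n$.

(a) $\big|\sum_{i\in A}\ell_i-\Phi(A)\big|\le n$.

(b) Renaming the arms of $A$ and the objectives turns $f_A$ into at least $e^{\Phi(A)-2n}$ distinct vectors.

(c) $\sum_ic_i\ell_i\le\sum_ic_i(\ln M+3)$.

*Proof.* Let $s$ be the number of distinct values of $f$ on $A$. Since $e^n\ge n^j/j!$ for all $j$, we have $(n-s)!\ge n^{n-s}e^{-n}$.

(a) By definition,
$$\sum_{i\in A}\ell_i=s\ln M+\sum_{i\in A:\rho_i\ge2}\ln r_i-\sum_m\ln(n_m!),$$
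$$\Phi(A)=s\ln M+(n-s)\ln n-\sum_{m:n_m\ge1}(n_m-1)\ln n_m.$$
A product of $n-s$ distinct ranks lies between $(n-s)!$ and $n^{n-s}$. Also $j^{j-1}e^{-j}\le j!\le j^{j-1}$ for $j\ge1$. These bounds give (a).

(b) Fix one arm for each of the $s$ values. Give these arms distinct objectives, in $M!/(M-s)!\ge(M/e)^s$ ways. Then attach the other arms to them in groups of sizes $n_m-1$. The number of ways to do so is
$$\frac{(n-s)!}{\prod_m(n_m-1)!}\ge e^{-n}\prod_m(n/n_m)^{n_m-1},$$
with products over the $s$ values. All the resulting vectors are distinct, and $s\le n$.

(c) There are only $M^n$ vectors on $A$. Hence (a) and (b) give $\sum_{i\in A}\ell_i\le n(\ln M+3)$. Apply (1). ∎

### A.2 Proof of Proposition 2

*Prior learner.* An update multiplies the total weight by $1+\gamma\langle q,x_i\rangle\le e^\gamma$. All update factors are at least 1. Summing the final weights of the vectors that agree with $f$ on $A$ gives
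$$Q(f_A)\prod_{i\in A}\big(1+\gamma x_i(f_i)\big)\le e^{\gamma|U|}.$$
The claim follows from $\ln_+x\le\ln(1+\gamma x)+\ln(1/\gamma)$.

*Frequency learner.* We may assume that $A$ and $U$ are nonempty. Take the power of two $h$ with $|U|\le h<2|U|$, and write $\eta=\eta_h$. If update $t$ concerns arm $i$, put $y_t=\frac t{2h}x_i$. Let $w^t$ be the value of $w_h$ just before that update.

The constraint $\langle q,x_i\rangle\le1$ gives $\langle w^t,y_t\rangle\le\|w^t\|_1$. So each update multiplies $\|w^t\|_1$ by at most $1+\eta$, and
$$\langle w^t,y_t\rangle\le\|w^t\|_1\le Me^{\eta h}=M^{1+\gamma}.$$

Fix $m$ with $n_m\ge1$. Let $J$ be the set of updates $t$ with $y_t(m)\ge1$ whose arm $i$ lies in $A$ and has $f_i=m$. If $J$ is nonempty with last element $t^*$, then
$$y_{t^*}(m)\prod_{t\in J\setminus\{t^*\}}\big(1+\eta y_t(m)\big)\le y_{t^*}(m)\,w^{t^*}(m)\le M^{1+\gamma}.$$

Raise this to the power $\alpha=1+n_m/\ln M$. For $y\ge1$ we have $y^\alpha\ge y$ and $(1+\eta y)^\alpha\ge\alpha\eta y$. Since $\alpha\eta\ge\gamma n_m/h$ and $|J|\le n_m$,
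$$\sum_{t\in J}\ln y_t(m)\le(1+\gamma)(\ln M+n_m)+(n_m-1)\Big[\ln\frac{|A|}{n_m}+\ln_+\frac h{\gamma|A|}\Big].$$
This also holds for empty $J$.

Now sum over $m$, using $\ln_+z\le\gamma^2z+2\ln(1/\gamma)$. The total is at most
$$(1+\gamma)\Phi(A)+C|A|/\gamma+\gamma h.$$

Finally, $\ln_+x_i(m)\le\ln_+y_t(m)+\ln(2h/t)$. We have $\ln z\le2\gamma\sqrt z+2\ln(1/\gamma)$ and $\sum_{t\le h}\sqrt{2h/t}\le3h$. The extra terms therefore add at most $6\gamma h+2|A|\ln(1/\gamma)$. Since $h<2|U|$, the claim follows. ∎

### A.3 Proof of Theorem 1

Each algorithm tests an arm at most once, so we draw the test samples in advance. Call a test *wrong* if it accepts an arm with $g_i>\epsilon$, or does not accept an arm with $g_i\le\epsilon/3$. By Proposition 1, each test is wrong with probability at most $Me^{-n_*\epsilon^2/72}$. Hence
$$\mathbb P(\text{some test is wrong})\le\frac\delta{2K}. \tag{2}$$

If arm $i$ is good, each $G_{i,n}(m)$ is a nonnegative supermartingale. The proposals $q_{i,k}$ are fixed before the visit, so the same holds for $W_{i,n}$, and $W_{i,0}\le1$. Conditionally on the past,
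$$\mathbb P(\text{a given good arm is rejected in a sweep})\le1/\theta. \tag{3}$$

Algorithm 2 stops within $Kn_*$ pulls. It succeeds unless a test is wrong or, when good arms exist, a fixed one is rejected. By (2) and (3), it fails with probability at most $\delta$.

In Algorithm 3, the number of sweep pulls of each arm is bounded by a geometric variable of mean $n_*$. The algorithm therefore stops almost surely. It succeeds whenever no test is wrong. ∎

### A.4 Proof of Theorem 2

**Lemma 3.** Let $(f,\Delta)$ be a certificate on $A\subseteq[K]$. However the caller ends visits or skips arms, a sweep with the frequency learner satisfies
$$\mathbb E\sum_{i\in A}N_i\le(1+C\gamma)\sum_{i\in A}c_i\Big(\ln\theta+\ell_i+\frac C\gamma+C\kappa_i\Big)+C\gamma\,\mathbb E\sum_{i=1}^KN_i .$$
For the prior learner, replace $\ell_i$ by $\ell_i^Q$.

*Proof.* Draw an infinite sample stream for each arm in advance.

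*Step 1: growth of the evidence.* For $i\in A$, choose $j_i$ so that $\lambda=\lambda_{j_i}$ satisfies $\lambda\le\Delta_i<(1+\gamma)\lambda$. Then $j_i\le1+2\gamma^{-1}\ln(\Delta_i/\epsilon)$, so
$$\ln(1/a_{j_i})\le2\ln(2/\gamma)+2\kappa_i.$$
Define
$$D_i=\sup_{n\ge0}\Big[\lambda\big(nv_i^{(f_i)}-S_{i,n}^{(f_i)}\big)-\gamma n\lambda^2/2\Big]\ge0.$$
Proposition 1, with rate $-\gamma\lambda$, gives $\mathbb P(D_i>z)\le e^{-\gamma z}$. Thus $\mathbb ED_i\le1/\gamma$.

Since $\lambda\Delta_i-\lambda^2/2\ge(1-\gamma^2)\Delta_i^2/2$, for every $n$ we have
$$\ln G_{i,n}(f_i)\ge\ln a_{j_i}+(1-2\gamma)\frac n{c_i}-D_i.$$
Consequently, every level $k$ with $u_k\le c_i$ satisfies
$$(1-2\gamma)\frac{N_i}{c_i}\le1+\ln\frac{\theta}{a_{j_i}a_k}+D_i+\ln_+x_{i,k}(f_i). \tag{4}$$
Indeed, if $N_i\le u_k$, the left side is at most 1. Otherwise learner $k$ is updated, and we use the previous display with $n=N_i-1$.

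*Step 2: one level.* For $0<u<2/\epsilon^2$, let $A_u=\{i\in A:c_i>u\}$. Let $k(u)$ be the least $k\ge1$ with $u_k\le\max\{u,1\}$.

Then $u_{k(u)}>u/2$, so this learner is updated only on arms with $N_i>u/2$. Also $u_{k(u)}\le c_i$ for $i\in A_u$, because $c_i\ge2$. Summing (4) and applying Proposition 2 gives
$$(1-2\gamma)\sum_{i\in A_u}\frac{N_i}{c_i}\le\sum_{i\in A_u}\Big[\ln\frac\theta{a_{k(u)}}+D_i+\frac C\gamma+2\kappa_i\Big]+\Gamma(A_u)+C\gamma\,|\{i:N_i>u/2\}|. \tag{5}$$

For the frequency learner, Lemma 2(a) gives $\Gamma(A_u)\le(1+\gamma)\sum_{i\in A_u}(\ell_i+1)$. For the prior learner, $\Gamma(A_u)=\sum_{i\in A_u}\ell_i^Q$.

*Step 3: integration.* Integrate (5) over $u$, using (1). The last term contributes at most $2C\gamma\sum_iN_i$.

From $u_{k(u)}>u/2$ we get $k(u)+1\le\log_2(8/(\epsilon^2u))$. Jensen's inequality then gives
$$\int_0^{c_i}\ln\frac1{a_{k(u)}}\,du\le2c_i\ln\log_2\frac{8e}{\epsilon^2c_i}\le Cc_i\kappa_i.$$
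Take expectations and divide by $1-2\gamma$. ∎

Fix $\gamma_0\le1/4$ so that $C\gamma_0\le1/2$ for the constant in Lemma 3.

To prove Theorem 2, apply Lemma 3 with $A=[K]$, $\theta=2/\delta$ and $\gamma=\min\{\gamma_0,L^{-1/2}\}$. The stopping time is bounded, so the last term can be moved to the left side. The theorem follows because $\gamma\le L^{-1/2}$ and $1/\gamma\le C\sqrt L$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Let $T'$ count the sweep pulls of Algorithm 3. Each triggers a test of $n_*$ pulls with probability $1/n_*$. Hence $\mathbb ET_{\rm stop}=2\,\mathbb ET'$.

Condition on the test samples, which are independent of all other randomness, and write $\mathbb E'$ for the conditional expectation. We always have $\mathbb E'T'\le Kn_*$. By (2), outcomes with a wrong test contribute at most $n_*$ to $\mathbb ET'$.

Suppose now that no test is wrong. Each sweep pull of an arm outside $A$ ends the run with probability $1/n_*$. The expected number of such pulls is therefore at most $n_*$.

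A fixed good arm is never removed, and a further sweep starts only if this arm was rejected in the current one. By (3) with $\theta=2$, the expected number of sweeps is at most 2.

Apply Lemma 3 to each sweep, conditionally on its past. Since $\kappa_i\ge\ln2$ absorbs constants,
$$\mathbb E'T'\le n_*+C\sum_{i\in A}c_i(\ell_i+\kappa_i)+\tfrac12\,\mathbb E'T'.$$
This proves Theorem 3. The argument for the prior learner is identical.

For Corollary 1, let $Q$ be uniform on $F$, and let $f\in F$ be a failure pattern. For a certificate using $f$ on any set $A$, the $\ell_i^Q$ are nonnegative and sum to $-\ln Q(f_A)\le\ln|F|$.

If no $\epsilon$-good arm exists, apply Theorem 2 with all $\Delta_i=\epsilon$. If a good arm exists, apply Theorem 3, noting that $c_i$ and $c_i\kappa_i$ are at most $C/\epsilon^2$.

If $F$ is closed under renaming, the vectors counted in Lemma 2(b) are restrictions of members of $F$. Hence $\sum_{i\in A}\ell_i\le\ln|F|+3K$, and the same argument applies to the frequency learner. ∎

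### A.6 Proof of Lemma 1

View a nonempty set $R\subseteq[M]^K$ as a tree of prefixes. Call it *$d$-regular* if every node of depth $i-1$ has exactly $d_i$ children. Then $|R|=\prod_id_i$.

**Lemma 4.** For $0<\gamma<1$, every nonempty $F\subseteq[M]^K$ contains a $d$-regular subset with
$$\sum_i\ln d_i\ge(1-\gamma)\ln|F|-K/\gamma.$$

*Proof.* Let $F_j$ be the set of prefixes of length $K-1$ with at least $j$ extensions in $F$. We have $\sum_{j\ge1}|F_j|=|F|$ and $\sum_{j\ge1}j^{-1-\gamma}\le1+1/\gamma$. So some $d_K$ satisfies
$$|F|\le(1+1/\gamma)\,d_K^{1+\gamma}\,|F_{d_K}|.$$

Recurse on $F_{d_K}$, and attach $d_K$ extensions to each member of the regular subset found there. This gives a regular subset of $F$ with
$$|F|\le(1+1/\gamma)^K\prod_id_i^{1+\gamma}.$$
Take logarithms, and use $\prod_id_i\le|F|$ and $\ln(1+1/\gamma)\le1/\gamma$. ∎

We now prove Lemma 1.

*Step 1: binning.* Let $f$ and $f'$ be independent and uniform on the subset from Lemma 4. Given its predecessors, $f_i$ is uniform on $d_i$ values. Therefore, for every $S\subseteq[K]$,
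$$\mathbb P(f_S=f'_S)\le\prod_{i\in S}d_i^{-1}.$$

Choose all values $\varphi_i(m)\in[d_i]$ independently and uniformly, and write $\varphi(f)=(\varphi_i(f_i))_i$. Splitting according to the set $S$ on which $f$ and $f'$ agree,
$$\mathbb P\big(\varphi(f)=\varphi(f')\big)\le\sum_S\prod_{i\in S}d_i^{-1}\prod_{i\notin S}d_i^{-1}=2^K\prod_id_i^{-1}.$$

Fix maps whose collision probability is at most this value. Entropy is at least the negative logarithm of the collision probability, so $b=\varphi(f)$ satisfies
$$H(b)\ge\sum_i\ln d_i-K. \tag{6}$$

*Step 2: erasing.* Give the coordinates independent uniform labels in $[0,1]$, and let $A_t$ be the set of coordinates with label below $t$. Let $\psi_i(t)$ be the average, over the labels, of $H(b_i\mid b_{A_t\setminus\{i\}})$. This function is nonincreasing and at most $\ln d_i$.

Averaging the chain rule in the order of the labels gives
$$H(b)=\sum_i\int_0^1\psi_i(t)\,dt\le(1-\gamma)\sum_i\ln d_i+\gamma\sum_i\psi_i(1-\gamma).$$
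With (6), this yields $\sum_i\psi_i(1-\gamma)\ge\sum_i\ln d_i-K/\gamma$. For $A=A_{1-\gamma}$, Lemma 4 now gives
$$\mathbb E\sum_{i\in A}H(b_i\mid b_{A\setminus\{i\}})=(1-\gamma)\sum_i\psi_i(1-\gamma)\ge(1-2\gamma)\ln|F|-\frac{2K}\gamma.$$

Fix a set $A$ attaining at least this value. For each $i\notin A$, replace $\varphi_i$ by a constant map. ∎

### A.7 Proof of Theorem 4

Fix maps $\varphi_i:[M]\to[M]$ and numbers $\Delta_i>\epsilon$. For $b=\varphi(f)$, define an instance $\nu_b$ as follows. A pull of arm $i$ draws
$$Y\sim\mathcal N(\Delta_i\mathbf e_{b_i},I_M),$$
where $\mathbf e_m$ is the $m$-th unit vector, and its shortfall on objective $m$ is $Y^{(\varphi_i(m))}$. Let $\nu_b^i$ be the same instance, except that arm $i$ draws $Y\sim\mathcal N(0,I_M)$.

The instance $\nu_b$ has no $\epsilon$-good arm, whereas arm $i$ is good in $\nu_b^i$. Both have failure pattern $f$.

**Lemma 5.** Let $b=\varphi(f)$ be random, and fix $i$ such that $b_i$ takes at most $B_i$ values. Let $0<\beta\le1/100$. Suppose that, for every possible $b$, an algorithm

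- has finite expected stopping time on $\nu_b$;
- outputs $\bot$ with probability at least $1-\beta$ on $\nu_b$;
- outputs $\bot$ with probability at most $\beta$ on $\nu_b^i$.

Then its number $N_i$ of pulls of arm $i$ on the random instance $\nu_b$ satisfies
$$\frac{\Delta_i^2}2\,\mathbb EN_i\ge\ln\frac1\beta-2+H(b_i\mid b_{-i})-2\sqrt\beta\,\ln B_i.$$

*Proof.* Condition on $b_{-i}$, and let $\pi$ be the conditional law of $b_i$. Let the transcript $\mathcal T$ include the algorithm's randomness and all vectors $Y$ drawn. Let $P_m$ be its law when $b_i=m$, let $P=\sum_m\pi_mP_m$, and let $P_0$ be its law under $\nu_b^i$.

The laws $P_m$ are concentrated on finite transcripts. On these, the likelihood ratios of $P_m$ and $P$ to $P_0$ are
$$Z_m=\exp\Big(\Delta_i\sum_{n\le N_i}Y_n^{(m)}-N_i\Delta_i^2/2\Big),\qquad Z=\sum_m\pi_mZ_m,$$
where $Y_n$ is the $n$-th draw of arm $i$. By Wald's identity,
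$$\frac{\Delta_i^2}2\,\mathbb EN_i=\mathbb E\ln Z_{b_i}=I(b_i;\mathcal T)+\mathrm{KL}(P\,\|\,P_0). \tag{7}$$

Data processing on the event of outputting $\bot$ gives
$$\mathrm{KL}(P\,\|\,P_0)\ge\mathrm{kl}(1-\beta,\beta)\ge(1-\beta)\ln\frac1\beta-\ln2\ge\ln\frac1\beta-\frac1e-\ln2. \tag{8}$$

Next we show that the transcript nearly determines $b_i$. Put $V=\sum_{m\ne b_i}\pi_mZ_m$. A sample from the posterior differs from $b_i$ with probability $\mathbb E[V/Z]$.

Given $b_i$, each $Z_m$ with $m\ne b_i$ is a stopped nonnegative martingale, so $\mathbb EV\le1$. Also $\mathbb E[\mathbf 1_\bot/Z]=P_0(\bot)\le\beta$. Since $V/Z\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E[V/Z]\le\beta+\mathbb E\big[\mathbf 1_\bot\sqrt{V/Z}\big]\le\beta+\sqrt{\mathbb EV\cdot\mathbb E[\mathbf 1_\bot/Z]}\le2\sqrt\beta.$$

By Fano's inequality, $I(b_i;\mathcal T)\ge H(\pi)-\ln2-2\sqrt\beta\ln B_i$. Insert this and (8) into (7), use $1/e+2\ln2<2$, and average over $b_{-i}$. ∎

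**No $\epsilon$-good arm.** Take a successful algorithm. We may assume that its worst-case expected cost on the class is finite.

Use the maps of Lemma 1, with $B_i=d_i$ and all $\Delta_i$ equal. Sum Lemma 5 over $i$ with $\beta=\delta$, and let the common gap decrease to $\epsilon$. The worst-case cost is at least $2/\epsilon^2$ times
$$K\Big(\ln\frac1\beta-2-\frac2\gamma\Big)+\big(1-2\gamma-2\sqrt\beta\big)\ln|F|. \tag{9}$$
Taking $\gamma=L^{-1/2}$ gives the factor $1-C/\sqrt L$.

With constant maps $\varphi_i$, the same argument replaces (9) by $K(\ln(1/\beta)-2)\ge\frac12K\ln(1/\beta)$. With $\gamma=1/4$, (9) is at least $0.3\ln|F|-6K$. Averaging these two bounds with weights $0.9$ and $0.1$ shows that the cost is at least
$$0.03\cdot\frac2{\epsilon^2}\Big(K\ln\frac1\beta+\ln|F|\Big). \tag{10}$$

**A good arm exists.** Let a successful algorithm have expected cost at most $T^*<\infty$ on the instances defining $T_{\rm good}(F)$. Truncate it: if it has not stopped within $200T^*$ pulls, output $\bot$.

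On any $\nu_b$, the truncated algorithm outputs $\bot$ with probability at least $1-\delta$. On any $\nu_b^i$ with a failure pattern in $F$, it does so with probability at most $\delta+1/200\le1/100$, by Markov's inequality. The derivation of (10) therefore applies with $\beta=1/100$, and gives
$$T^*\ge\frac{K+\ln|F|}{C\epsilon^2}.$$

Next fix $f\in F$, and take identity maps with all $\Delta_i=2\epsilon$. Let $b_1$ be uniform on $[M]$, and let $b_i=f_i$ for $i>1$. The instance $\nu_b^1$ has failure pattern $f$. Lemma 5, applied to the truncated algorithm and $i=1$, gives $T^*\ge(\ln M)/(C\epsilon^2)$.

Finally, compare the original algorithm on $\nu_b^1$ and $\nu_b$. These instances differ only in arm 1, with divergence $2\epsilon^2$ per pull. The expected number of pulls of that arm times this divergence is at least the binary relative entropy between the probabilities of any event determined at stopping [23, Lemma 1]. For the event that an arm is output, this gives
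$$2\epsilon^2T^*\ge\mathrm{kl}(1-\delta,\delta)\ge L/2.$$
Averaging the three lower bounds on $T^*$ completes the proof. ∎

### A.8 Proof of Theorem 5

Number the arms by rank, and put $\gamma=L^{-1/2}$. Let $c_i'$ be the largest integer power of $1+\gamma$ strictly below $c_i$, and let $\Delta_i'=\sqrt{2/c_i'}>\epsilon$. Arms with equal $c_i'$ form consecutive *blocks*.

Let $F$ be the orbit of $f$ under renaming the objectives and permuting arms within blocks. We have $\Delta_i'>\Delta_j$ whenever $i$ and $j$ share a block. So if an instance satisfies $v_i^{(f_i')}\ge\Delta_i'$ for all $i$, for some $f'\in F$, then it has certificate $(f,\Delta)$ after renaming. We may assume that the algorithm has finite expected cost on all such instances.

*Step 1: a regular subset of the orbit.* Let $A_r$ be the union of the first $r$ blocks. Let $O_r$ be the number of restrictions of members of $F$ to $A_r$, with $O_0=1$.

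Any two restrictions to $A_{r-1}$ differ by a renaming of objectives and a permutation within the first $r-1$ blocks. Their sets of extensions to block $r$ therefore differ only by a renaming of objectives, and each has size $O_r/O_{r-1}$.

Lemma 4 gives regular subsets of all these extension sets, with the same branching numbers. Concatenating them gives a $d$-regular set $R\subseteq F$ such that, for every $r$,
$$\sum_{i\in A_r}\ln d_i\ge(1-\gamma)\ln O_r-|A_r|/\gamma. \tag{11}$$

*Step 2: the size of the orbit.* Fix $u>0$ with $A_r=\{i:c_i'>u\}$. The permutations within blocks form a subgroup of the permutations of $A_r$. Its index $J$ is the multinomial coefficient of the block sizes. Passing to this subgroup shrinks an orbit by a factor of at most $J$. By Lemma 2(a) and (b),
$$\ln O_r\ge\sum_{i\in A_r}(\ell_i-3)-\ln J.$$

Give a block with value $c'$ the weight $\gamma u/((1+\gamma)c')$. Over the blocks in $A_r$, these weights sum to at most 1. The multinomial theorem therefore gives
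$$\ln J\le\sum_{i\in A_r}\big[1/\gamma+\ln(c_i'/u)\big].$$

Insert both bounds into (11) and integrate over $u$. Since $\int_0^c\ln(c/u)\,du=c$, we obtain
$$\sum_ic_i'\ln d_i\ge\sum_ic_i'\big[(1-\gamma)\ell_i-4-2/\gamma\big]. \tag{12}$$

*Step 3: merging onto half of a product.* Put $B_i=\max\{1,\lfloor d_i/\ln(3K)\rfloor\}$, so that $B_i\ge d_i/(2\ln(3K))$. Choose independent uniformly random maps $\varphi_i:[M]\to[B_i]$.

Fix $b\in\prod_i[B_i]$. Descend the tree of $R$, choosing at step $i$ the first child whose symbol is mapped to $b_i$. The node reached before step $i$ is independent of $\varphi_i$. This step therefore fails with probability
$$(1-1/B_i)^{d_i}\le\frac1{3K}.$$

Thus $b\in\varphi(R)$ with probability at least $2/3$. Fix maps for which $\varphi(R)$ contains at least half of $\prod_i[B_i]$. For $b$ uniform on $\varphi(R)$,
$$H(b_i\mid b_{-i})\ge H(b)-\sum_{j\ne i}\ln B_j\ge\ln B_i-\ln2.$$

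*Step 4: change of measure.* Apply Lemma 5 to every arm, with gaps $\Delta_i'$ and $\beta=\delta$. Some instance $\nu_b$ satisfies
$$\mathbb ET_{\rm stop}\ge\sum_ic_i'\Big[L-4-\ln\ln(3K)+(1-2\sqrt\delta)\ln d_i\Big].$$
Combine this with (12), $c_i/(1+\gamma)\le c_i'\le c_i$ and $\gamma=L^{-1/2}$ to obtain the theorem. ∎
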